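\documentclass[12pt,draftcls,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,cite}

\newcommand{\naturals}{\mathbb{N}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\expect}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\splitplans}{\mathbb{S}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{\Large \bf The Optimal Spillback Exponent in Distributed Traffic Signal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how unlikely a traffic signal controller can make queue spillback, to exponential order in the storage capacity of the roads.
Vehicles arrive and turn at random, greens can be cut short down to a minimum, and discharge is governed by Markov traffic states that respond to neighboring states and signals, though not to queue lengths.
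For bounded, independent, nondegenerate arrivals and sufficiently small minimum greens, we obtain a formula for the best exponent on an arbitrary network.
A risk-sensitive form of backpressure achieves any smaller target exponent without knowing the arrival distribution.
For a fixed demand margin and recoverable traffic states, neither its information radius nor its guarantee for each link depends on the size of the network.
\end{abstract}

\section{Introduction}

Traffic signals decide where the queues of a city are stored.
A queue that outgrows its road blocks the junction upstream.
This event is called spillback, and it is the first step toward gridlock.
A controller that keeps queues stable may still cause it far more often than necessary.

Backpressure routing \cite{TE92} was brought to signal control by Wongpiromsarn, Uthaicharoenpong, Frazzoli, Wang and Wang \cite{W14} and by Varaiya \cite{Var13}.
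A large literature has followed \cite{Review26}.
The theorem in \cite{W14} says that a distributed controller can maximize throughput without knowing the demand.
It assumes that roads have unlimited storage, and road capacity is left as future work.
It also assumes that the traffic states, which determine the flow through the junctions, are i.i.d.
This excludes start-up losses, lasting disruptions and effects of past signal decisions on present discharge.

Capacity-aware pressures are proposed in \cite{Gre15}, and stability on a reduced demand region is proved for large finite storage in \cite{Xiao14}.
Controlled Markov states are handled by a frame-based scheduler in \cite{CLM12}.
These works do not identify the least possible risk of spillback.

That risk has been studied in communication networks through the overflow exponent, the rate at which the overflow probability decays with the buffer size.
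Stolyar \cite{Sto08} showed that the exponential rule has the best exponent for queues sharing a time-varying server.
Venkataramanan and Lin \cite{VL13} proved a general principle, which also applies to multihop networks: minimizing the drift of a suitable Lyapunov function gives the best overflow exponent for that function.
These are the results closest to ours.
They concern a fixed network whose randomness is unaffected by the control.
On roads, however, each green exposes the network to the turning decisions of the drivers it releases, and some signal plans discharge more reliably than others.
For randomness that depends on the control, optimal exponents are known for particular single-hop systems \cite{GCS12}.
Atar, Dupuis and Shwartz characterize a related escape problem by a differential game \cite{ADS03} and solve it for special networks such as queues in tandem \cite{ADS04}.

The objective of this work is to solve the problem for general road networks, with a distributed controller.
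We allow uncontrolled random turning and arbitrarily strong local coupling of traffic states and signals.
We assume that the traffic states do not depend on queue lengths and that a green can be ended once its minimum has been served.
We define a function $H$ on nonnegative link pressures and prove the following.
\begin{enumerate}
\item Suppose link $a$ stores $c_aB$ vehicles.
For bounded, independent, nondegenerate arrivals, and under an explicit upper bound on the minimum greens, the best spillback exponent as $B\to\infty$ is
\[
\theta^*=\inf\Big\{\sum_a c_ax_a \;\Big|\; x\ge0,\ H(x)>0\Big\},
\]
whenever this number is positive and finite.
The comparison is with all causal controllers, including centralized ones that know the demand, from the worst initial traffic state.
\item One controller with target $\theta$ achieves exponent $\theta$ for every demand that is feasible for this target with a given margin.
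For a fixed margin and recoverable traffic states, its information radius and its tail bound for each link are independent of the number of links.
\item If traffic states are recoverable and coupled only through signals, a radius of order $1/\epsilon$ suffices at margin $\epsilon$.
This order cannot be improved.
\item The optimal exponent can exceed that of ordinary backpressure by an arbitrarily large factor.
\end{enumerate}
In contrast to locality results for networked decision processes such as \cite{Qu20}, we need no weak-interaction assumption.

Several ingredients are borrowed.
The reduction from a convex safe set to half-spaces follows the pattern of Blackwell's approachability theorem \cite{Bla56}.
The converse uses the exponential change of measure familiar from effective bandwidths \cite{Chang94}.
We also use risk-sensitive dynamic programming \cite{HM72}, exponential pressures \cite{AL94,Sto08}, frames \cite{CLM12}, and the removal of a light separating layer \cite{Bak94,JS07}.

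The paper is organized as follows.
Section \ref{sec:prelim} collects facts on controlled Markov chains, and Section \ref{sec:prob} states the problem.
The controller is constructed in Section \ref{sec:contr} and analyzed in Section \ref{sec:eval}.
Section \ref{sec:example} treats special cases, and Section \ref{sec:comp} gives comparisons with other controllers.
Sections \ref{sec:discussion} and \ref{sec:conclusions} discuss the scope of the results and the remaining questions.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}
\label{sec:prelim}

Let $\naturals=\{0,1,\ldots\}$ and $s^\pm=\max(\pm s,0)$, taken componentwise for vectors.
For a process $X$ we write $\hat X(t)=\sum_{s=0}^{t-1}X(s)$.

Consider a controlled Markov chain $z(t+1)=F(z(t),S(t),\omega(t))$ with a finite state set $\Z$, finitely many actions and i.i.d.\ noise $\omega(t)$.
It earns the reward $u(t)=u(z(t),S(t),\omega(t))\in[0,\bar u]$.
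A policy chooses $S(t)$ from the initial state, the past noise and independent randomness.
For $g:\Z\to\reals_+$ define
\begin{equation}
\label{eq:bellman}
(\T g)(z)=\min_S\expect\big\{e^{-u(z,S,\omega)}g(F(z,S,\omega))\big\},\qquad g_T=\T^T1 .
\end{equation}
By backward induction, $g_T(z)$ is the minimum of $\expect\, e^{-\hat u(T)}$ over policies started at $z$.
It is attained by choosing a minimizer in $\T g_{k-1}$ when $k$ slots remain.
Since $\max g_{s+t}\le\max g_s\max g_t$, Fekete's lemma gives
\begin{equation}
\label{eq:kappa}
\kappa\triangleq\lim_{T\to\infty}\kappa_T=\sup_T\kappa_T,\qquad
\kappa_T\triangleq-\frac1T\log\max_z g_T(z).
\end{equation}

\begin{definition}
\label{def:rec}
Let $\ell\ge1$ be an integer and $\rho\in(0,1]$.
The chain is \emph{$(\ell,\rho)$-recoverable} if it consists of one or more components, each with its own state, action, independent noise and additive share of the reward, such that every component has the following property.
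For any states $z,z'$ and any policy started at $z'$, there is a policy started at $z$ such that the laws $\mu'$ and $\mu$ of the state after $\ell$ slots satisfy $\mu'\ge\rho\mu$.
In this case $\bar u$ denotes the sum of the reward bounds of the components.
\end{definition}

An uncontrolled irreducible aperiodic chain is recoverable.
So is any chain whose state is determined by the actions and noise of the last $\ell$ slots, with $\rho=1$.

\begin{proposition}
\label{prop:dp}
There is $g\ge0$ with $\max g=1$ and $\T g\ge e^{-\kappa}g$.
If the chain is $(\ell,\rho)$-recoverable, then $g$ can be taken strictly positive, and $\kappa_T\ge\kappa-\ell\bar u/(\rho T)$ for all $T$.
\end{proposition}

\begin{IEEEproof}
The operator $\T$ is continuous, monotone, positively homogeneous and superadditive.
Hence $f_n=\sum_{k<n}e^{\kappa k}g_k$ satisfies $e^\kappa\T f_n\ge f_n-1$.
By (\ref{eq:kappa}), each term of $f_n$ has maximum at least one, so $\max f_n\ge n/|\Z|$.
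Any limit point of $f_n/\max f_n$ serves as $g$.

Now assume recoverability and let $s_T=\log(\max g_T/\min g_T)$.
We claim that $s_T\le\ell\bar u/\rho$.
As $g_T$ factors over components, it suffices to treat one component.
The claim is clear for $T\le\ell$.
For $T>\ell$, apply Definition \ref{def:rec} to the optimal policy from $z'$ and put $I=\int g_{T-\ell}\,d\mu$.
Then $g_T(z)\le I$, whereas
\[
g_T(z')\ge e^{-\ell\bar u}\int g_{T-\ell}\,d\mu'
\ge e^{-\ell\bar u}\big(\rho+(1-\rho)e^{-s_{T-\ell}}\big)I
\ge e^{-\ell\bar u-(1-\rho)s_{T-\ell}}I .
\]
Thus $s_T\le\ell\bar u+(1-\rho)s_{T-\ell}$, which proves the claim.
It follows that $\min g\ge e^{-\ell\bar u/\rho}$.
Finally, $\min g_{nT}\ge(\min g_T)^n$ gives $e^{-\kappa T}\ge\min g_T= e^{-s_T-\kappa_TT}$.
\end{IEEEproof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Traffic Signal Control Problem}
\label{sec:prob}

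A road network has $N$ links and $L$ junctions.
A dedicated turning lane may be treated as a link.
Junctions are points of the plane with the maximum-norm distance $d$, and each link is located at the junction where it ends.
Junctions at distance at most one are \emph{neighbors}, so each junction is its own neighbor.
Any closed unit square contains at most $K$ links.

Junction $i$ has a finite set $\Z_i$ of traffic states and a finite set $\splitplans_i$ of split plans.
As in \cite{W14}, a plan describes one time slot and may incorporate a phase order and bounds on the green times.
Let $Q_a(t)$ be the number of vehicles on link $a$ at the start of slot $t\in\naturals$.
The following events occur in each slot.
\begin{enumerate}
\item The controller observes $Q(t)$ and the traffic state $z(t)$.
It chooses a plan $S_i(t)$ for each junction and a \emph{cut-off} $h_a(t)\in\{m_a,m_a+1,\ldots\}\cup\{\infty\}$ for each link.
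The green of link $a$ ends early once $h_a(t)$ vehicles have crossed.
The given integer $m_a\ge0$ is the number that can cross during the minimum green.
\item The noise $\omega(t)$ determines the next states $z_i(t+1)=F_i(z(t),S(t),\omega(t))$ and the integer discharge capacities $\xi_a(t)=\xi_a(z(t),S(t),\omega(t))\ge m_a$.
Each of these functions involves only the states and plans of neighboring junctions.
The noise is i.i.d.\ in time and may be arbitrarily correlated in space.
\item Link $a$ releases $D_a(t)=\min\{Q_a(t),\xi_a(t),h_a(t)\}$ vehicles.
Each one independently moves to link $b$ with probability $P_{ab}$, or leaves with probability $P_{a0}=1-\sum_bP_{ab}$.
We have $P_{ab}=0$ unless $d(a,b)\le1$.
\item A number $A_a(t)$ of new vehicles enter link $a$.
Arrivals are i.i.d.\ in time with mean $\lambda_a$, and independent across links and of the other sources of randomness.
\end{enumerate}
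We fix $M\ge1$ such that, always, $\xi_b\le M$ and $A_b+\sum_{a:P_{ab}>0}\xi_a\le M$ for every $b$.
Thus a queue changes by at most $M$ per slot.
A \emph{controller} is any rule, possibly randomized and centralized, that uses the past and the present observations.
Queues start empty unless we say otherwise.

Link $a$ stores $c_aB$ vehicles, where $c_a\ge1$ and $B\ge1$.
The first spillback occurs at
\[
\tau_B=\min\{t\mid Q_a(t)>c_aB\text{ for some }a\}.
\]
Storage limits have no effect before $\tau_B$, so we let the queues evolve without limits.
The law of $\tau_B$ does not depend on how one models the blocking that follows.

\textbf{Traffic Signal Control Problem:}
Determine the largest exponent $\theta$ for which spillback can be made as rare as $e^{-\theta B}$.
Design a controller that achieves any smaller exponent using local information and no arrival statistics.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
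\section{Risk-Sensitive Backpressure Traffic Signal Controller}
\label{sec:contr}

Roughly, the network divides itself into districts whose borders carry little congestion.
Each district distributes a fixed amount of pressure over its fullest links.
It then minimizes an exponential moment of the change in these queues, weighted by pressure.

For a pressure vector $x\in\reals_+^N$, define the weight of link $a$ by
\begin{equation}
\label{eq:W}
W_a(x)\triangleq x_a-\log\Big(P_{a0}+\sum_bP_{ab}e^{x_b}\Big)\le x_a .
\end{equation}
Releasing one vehicle from link $a$ multiplies $e^{x\cdot Q}$ by $e^{-W_a(x)}$ on average.
Let $g_T^x$, $\kappa_T(x)$ and $\kappa(x)$ be the quantities of Section \ref{sec:prelim} for the traffic state chain with the reward $u=W^+(x)\cdot\xi$.
We call the traffic states recoverable if the junctions can be divided into groups that satisfy Definition \ref{def:rec}, with each $\xi_a$ involving only the variables of its own group.
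Let
\[
X_\theta=\{x\in\reals_+^N\mid c\cdot x=\theta\}.
\]

The controller has a target $\theta>0$ and a margin $\epsilon\in(0,1]$.
It works in frames of $T$ slots, where $T$ satisfies
\begin{equation}
\label{eq:T}
\kappa_T(x)\ge\kappa(x)-\epsilon\theta/4\qquad\text{for all }x\in X_\theta .
\end{equation}
Such a $T$ always exists.
Indeed, $|\kappa_T(x)-\kappa_T(x')|\le M\|W^+(x)-W^+(x')\|_1$, so the convergence in (\ref{eq:kappa}) is uniform on compact sets and $\kappa$ is continuous.
For $(\ell,\rho)$-recoverable states, Proposition \ref{prop:dp} with $\bar u\le M\theta$ allows
\begin{equation}
\label{eq:Trec}
T=\lceil4\ell M/(\rho\epsilon)\rceil .
\end{equation}
We say that the states are \emph{coupled only through signals} if each $F_i$ involves no traffic state other than $z_i$.
Set $w=2$ in that case and $w=T$ otherwise, and put
\[
J=\lceil160M/\epsilon\rceil,\qquad R=2wJ,\qquad\beta=\epsilon/(4M^2T).
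\]
Tile the plane by squares of side $R$.
For $j=1,\ldots,J$, the $j$th \emph{ring} of a square consists of the links whose distance from it lies in $(2w(j-1),2wj]$.

At the start of each frame, the controller performs the following steps.
\begin{enumerate}
\item Compute $\pi_a=\exp(\beta Q_a/c_a)$ for each link.
\item For each square, select a ring with the least total of $\pi_a$ and set its links aside.
Join two remaining links if their distance is at most $2w$.
The connected components are the \emph{districts}.
\item For each district $\D$, define $x^\D\in X_\theta$ by
\begin{equation}
\label{eq:xD}
x_a^\D=\frac{\theta\,\pi_a}{c_a\sum_{b\in\D}\pi_b}\quad(a\in\D),\qquad x_a^\D=0\quad(a\notin\D).
\end{equation}
\item Throughout the frame, use $h_a=m_a$ if $W_a(x^\D)<0$ for some $\D$, and $h_a=\infty$ otherwise.
Junctions within distance $w$ of $\D$ follow the $T$-slot policy that attains $g_T^{x^\D}$.
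All other junctions use any fixed plan.
\end{enumerate}

To state the basic property of this controller, we use the \emph{saturated network}.
It has the same signals, cut-offs, states and arrivals, but link $a$ always releases $\min(\xi_a,h_a)$ vehicles.
Missing vehicles are replaced by independently routed fictitious ones.
Let $\bar\Delta_a$ be the net inflow to link $a$ during a frame in this network, and let $\F$ be the history at the start of the frame.

\begin{lemma}
\label{lem:basic}
Districts have diameter at most $3R$.
The controller is well defined, and each junction needs information only from within distance $7R$.
With $\alpha(x)=\sum_a\log\expect\, e^{x_aA_a}$, every district $\D$ and its vector $x=x^\D$ satisfy
\begin{equation}
\label{eq:basic}
\log\expect\{e^{x\cdot\bar\Delta}\mid\F\}\le T\big(\alpha(x)+m\cdot W^-(x)-\kappa_T(x)\big).
\end{equation}
\end{lemma}

\begin{IEEEproof}
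A chain of links with steps at most $2w$ cannot jump over a ring.
A district that meets a square therefore stays within distance $R$ of it.

The weight $W_a(x^\D)$ can be positive only on $\D$ and vanishes at distance more than one from $\D$.
So the reward involves only states and plans within distance one of $\D$.
By induction on $k$, the expression minimized in (\ref{eq:bellman}) with $k$ slots remaining involves only states and plans within distance $k$.
If the states are coupled only through signals, the same induction gives distance one for states and two for plans.
In both cases the optimal policy can be carried out by the junctions within distance $w$ of $\D$, whatever the others do.
Different districts are more than $2w$ apart, so their instructions never conflict.

To identify the district it serves, a junction must know which links within distance $3R+3w$ have been set aside.
The status of a link depends on queues within distance $3R$ of it.
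The total radius is at most $6R+3w\le7R$.

Within a frame, decisions do not depend on new arrivals or turns.
Averaging over these first gives
\[
\expect\{e^{x\cdot\bar\Delta}\mid\F\}=e^{T(\alpha(x)+m\cdot W^-(x))}\,g_T^x(z),
\]
where $z$ is the traffic state at the start of the frame.
This proves (\ref{eq:basic}).
\end{IEEEproof}

The next lemma shows that the same districts suit every link at once.
Put $\gamma=1/(3RJ)$.
For a link $v$, define
\[
Z_v=\sum_ae^{-\gamma d(v,a)}\pi_a,\qquad
p_a=\frac{e^{-\gamma d(v,a)}\pi_a}{Z_v},\qquad
r_\D=\sum_{a\in\D}p_a .
\]

\begin{lemma}
\label{lem:districts}
For every link $v$,
\[
1-\frac{18}{J}\le\sum_\D r_\D\le1,\qquad
\sum_a\Big|\theta p_a-c_a\sum_\D r_\D x_a^\D\Big|\le\frac{20\theta}{J}.
\]
\end{lemma}

\begin{IEEEproof}
On a set of diameter $3R$, the factor $e^{-\gamma d(v,a)}$ varies by a ratio of at most $e^{1/J}$.
The ring selected for a square thus carries at most a fraction $e^{1/J}/J$ of the $p$-mass within distance $R$ of that square.
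Each link is within distance $R$ of at most 16 squares.
Hence the links set aside have mass at most $16e^{1/J}/J\le18/J$.

For $a\in\D$, the ratio $c_ar_\D x^\D_a/(\theta p_a)$ is the $\pi$-weighted average of $e^{-\gamma d(v,\cdot)}$ over $\D$, divided by its value at $a$.
It differs from one by at most $e^{1/J}-1\le2/J$.
Adding the two errors proves the second inequality.
\end{IEEEproof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Controller Performance Evaluation}
\label{sec:eval}

Define the continuous function
\begin{equation}
\label{eq:H}
H(x)\triangleq\alpha(x)+m\cdot W^-(x)-\kappa(x).
\end{equation}
Its three terms measure the arrivals, the harmful flow that minimum greens force through, and the pressure relief that the signals can secure.
The \emph{capacity region at exponent $\theta$} is the set $\Lambda(\theta)$ of arrival distributions for which $H\le0$ on $X_\theta$.
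We say that the demand has \emph{margin $\epsilon$} in $\Lambda(\theta)$ if $H\le-\epsilon\theta$ on $X_\theta$.

We first show that no controller can do better than this region allows.
Only this direction requires a restriction on the minimum greens:
\begin{equation}
\label{eq:min}
m_b<\lambda_b+e^{-\theta}\sum_am_aP_{ab}\qquad\text{for every $b$ with }m_b>0 .
\end{equation}
The condition ensures that enough vehicles reach each link to use its minimum green.
It holds automatically when $m=0$.

\begin{lemma}
\label{lem:converse}
Assume (\ref{eq:min}), and let $x\ge0$ satisfy $c\cdot x\le\theta$ and $H(x)>0$.
There are a traffic state $z^\circ$ and a constant $C\ge1$ such that, if $z(0)=z^\circ$, then
\begin{equation}
\label{eq:converse}
\prob\{\tau_B\le CB\}\ge C^{-1}e^{-B\,c\cdot x}
\end{equation}
for every controller, every $B\ge1$ and all initial queues.
If the traffic states are recoverable, this holds from every traffic state, and $\expect\,\tau_B\le2C^2Be^{B\,c\cdot x}$.
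\end{lemma}

\begin{IEEEproof}
We omit the argument $x$.
Generate the turns from an i.i.d.\ list for each link, used in order of departure and hidden from the controller until used.
Let $n_{ab}(s)$ count the entries equal to $b$ among the first $s$ entries of list $a$.
Under a new measure $\tilde\prob$, give the arrival vector of each slot the density $e^{x\cdot A-\alpha}$ relative to its original law, and use the turning probabilities
\[
\tilde P_{ab}=P_{ab}e^{x_b-x_a+W_a},\qquad \tilde P_{a0}=P_{a0}e^{-x_a+W_a}.
\]
The law of $\omega$ is unchanged.
On the history up to time $t$, which contains only the used entries of the lists,
\begin{equation}
\label{eq:lr}
\frac{d\tilde\prob}{d\prob}=\exp\big(x\cdot(Q(t)-Q(0))-t\alpha+W\cdot\hat D(t)\big).
\end{equation}

First we show that the minimum greens are used.
Since $0\le x_a\le\theta$, the new arrival rates are at least $\lambda$, and $\tilde P_{ab}\ge e^{-\theta}P_{ab}$.
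By (\ref{eq:min}), there is $\delta\in(0,1)$ such that $\lambda'=(1-\delta)\lambda$ and $P'=(1-\delta)e^{-\theta}P$ satisfy $m_b\le\lambda_b'+\sum_am_aP'_{ab}$ for all $b$.
By the strong law of large numbers, there is $k$ such that the event
\[
G=\big\{\hat A_b(s)\ge\lambda'_bs-k\text{ and }n_{ab}(s)\ge P'_{ab}s-k\text{ for all }a,b,s\big\}
\]
has $\tilde\prob(G)\ge1/2$.
The row sums of $P'$ are less than one, so the equations $k_b^*=\sum_ak_a^*P'_{ab}+(N+1)k+M$ have a nonnegative solution.
We claim that, on $G$,
\begin{equation}
\label{eq:used}
\hat D_b(t)\ge m_bt-k_b^*\qquad\text{for all }b,t.
\end{equation}
This is true at $t=0$, and the induction step is immediate if $D_b(t)\ge m_b$.
Otherwise $D_b(t)=Q_b(t)$, and then
\[
\hat D_b(t+1)\ge\hat A_b(t)+\sum_an_{ab}(\hat D_a(t))
\ge m_bt-k_b^*+M\ge m_b(t+1)-k_b^* .
\]

Next, take $g$ from Proposition \ref{prop:dp} and choose $z^\circ$ with $g(z^\circ)=1$.
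The process
\[
Y_t=e^{t\kappa-W^+\cdot\hat\xi(t)}g(z(t))
\]
is a $\tilde\prob$-submartingale.
This remains true if all arrivals and turning lists are included in the initial $\sigma$-field, because they are independent of $\omega$.
For a bounded stopping time $\sigma$ of the observed history, (\ref{eq:lr}), (\ref{eq:used}), $D\le\xi$ and $g\le1$ now give
\begin{align}
\expect\,e^{x\cdot Q(\sigma)-\sigma H}
&\ge\tilde\expect\exp\big(\sigma\kappa-W^+\cdot\hat\xi(\sigma)+W^-\cdot(\hat D(\sigma)-m\sigma)\big)\nonumber\\
&\ge e^{-W^-\cdot k^*}\tilde\expect\{1_GY_\sigma\}
\ge\tfrac12e^{-W^-\cdot k^*}g(z(0)).
\label{eq:growth}
\end{align}

We may assume $\tau_B>0$.
Take $\sigma=\min(\tau_B,n)$, so that $x\cdot Q(\sigma)\le B\,c\cdot x+M\theta$.
The left side of (\ref{eq:growth}) is then at most
\[
e^{B\,c\cdot x+M\theta}\big(\prob\{\tau_B\le n\}+e^{-nH}\big).
\]
Choosing $n$ to be a sufficiently large multiple of $\lceil B\rceil$ proves (\ref{eq:converse}).
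In the recoverable case $g$ is strictly positive.
After enlarging $C$, the bound therefore applies afresh in each block of $\lceil CB\rceil$ slots, which bounds $\expect\,\tau_B$.
\end{IEEEproof}

We now prove the matching guarantee.

\begin{theorem}
\label{thm:main}
Suppose the demand has margin $\epsilon$ in $\Lambda(\theta)$.
Under the controller of Section \ref{sec:contr}, from every initial traffic state,
\begin{equation}
\label{eq:moment}
\expect\exp\big(\theta Q_v(t)/c_v\big)\le C\qquad\text{for all links $v$ and all }t\in\naturals,
\end{equation}
where $C$ depends only on $\theta,\epsilon,M,K$ and $T$.
In particular, $\prob\{Q_v(t)>c_vB\}\le Ce^{-\theta B}$ for every $B$.

If the traffic states are $(\ell,\rho)$-recoverable and $T$ is given by (\ref{eq:Trec}), then $C$ is independent of the size of the network and the information radius is $O(\ell M^2/(\rho\epsilon^2))$.
If the states are coupled only through signals, the radius is $O(M/\epsilon)$.
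\end{theorem}

\begin{IEEEproof}
Fix $v$ and let $\Phi=Z_v^{\theta/\beta}$, so that $\Phi\ge e^{\theta Q_v/c_v}$.
Consider one frame.
Let $\Delta_a$ be the change in $Q_a$ and let $\Phi'$ be the final value of $\Phi$.
Both $|\Delta_a|$ and $|\bar\Delta_a|$ are at most $MT$.
Hoeffding's lemma, applied to the probability vector $p$, yields
\begin{equation}
\label{eq:step1}
\log\frac{\Phi'}{\Phi}
=\frac\theta\beta\log\sum_ap_ae^{\beta\Delta_a/c_a}
\le\theta\sum_a\frac{p_a\Delta_a}{c_a}+\frac{\theta\beta M^2T^2}{2}.
\end{equation}
The last term equals $\epsilon\theta T/8$.

Call a link \emph{short} if $Q_a<MT$ at the start of the frame.
A link that is not short has the same outflow as in the saturated network, and no link has a larger inflow than there.
Hence $\Delta_a\le\bar\Delta_a+MT\,1_{[a\text{ short}]}$.
A short link has $\pi_a\le e^{\beta MT}\le e$, and
\[
\sum_ae^{-\gamma d(v,a)}\le K_\gamma\triangleq K\sum_{n\ge0}(2n+2)^2e^{-\gamma n}.
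\]
Suppose that $Z_v\ge\bar Z\triangleq8eMK_\gamma/\epsilon$.
Then the short links have $p$-mass at most $\epsilon/(8M)$.
Replacing $\Delta$ by $\bar\Delta$ in (\ref{eq:step1}) costs at most $\epsilon\theta T/8$.
By Lemma \ref{lem:districts}, replacing $\theta p_a/c_a$ by $\sum_\D r_\D x_a^\D$ costs at most $20\theta MT/J\le\epsilon\theta T/8$.
Therefore
\[
\log\frac{\Phi'}{\Phi}\le\sum_\D r_\D\,x^\D\cdot\bar\Delta+\frac38\epsilon\theta T .
\]
Lemma \ref{lem:basic}, (\ref{eq:T}) and the margin give $\expect\{e^{x^\D\cdot\bar\Delta}\mid\F\}\le e^{-3\epsilon\theta T/4}$ for every district.
Also $2/3\le\sum_\D r_\D\le1$.
H\"older's inequality, which needs no independence between districts, gives
\[
\expect\{\Phi'\mid\F\}
\le\Phi\,e^{3\epsilon\theta T/8}\prod_\D\expect\{e^{x^\D\cdot\bar\Delta}\mid\F\}^{r_\D}
\le e^{-\epsilon\theta T/8}\Phi .
\]

If instead $Z_v<\bar Z$, then $\Phi'\le b\triangleq(e\bar Z)^{\theta/\beta}$.
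In both cases $\expect\{\Phi'\mid\F\}\le e^{-\epsilon\theta T/8}\Phi+b$.
Initially $\Phi\le b$, so $\expect\,\Phi\le b/(1-e^{-\epsilon\theta T/8})$ at the start of every frame.
Within a frame, $\Phi$ grows by a factor of at most $e^{\theta MT}$.
This proves (\ref{eq:moment}).
The statements about the radius follow from Lemma \ref{lem:basic}.
\end{IEEEproof}

Together, these results identify the optimal exponent.

\begin{theorem}
\label{thm:exponent}
Suppose that no $A_a$ is almost surely constant and that
\[
\theta^*\triangleq\inf\{c\cdot x\mid x\ge0,\ H(x)>0\}
\]
is positive and finite.
Assume (\ref{eq:min}) for $\theta=\theta^*$.
For any horizons $t_B$ with $t_B/B\to\infty$ and $\log t_B=o(B)$,
\[
\lim_{B\to\infty}-\frac1B\log\ \inf_{\text{controllers}}\ \max_{z(0)}\ \prob\{\tau_B\le t_B\}=\theta^* .
\]
If the traffic states are recoverable, then also, from every initial traffic state,
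\[
\lim_{B\to\infty}\frac1B\log\ \sup_{\text{controllers}}\expect\,\tau_B=\theta^* .
\]
For each $\theta\in(0,\theta^*)$, the controller of Section \ref{sec:contr} with sufficiently small $\epsilon$ achieves an exponent of at least $\theta$ in both senses.
\end{theorem}

\begin{IEEEproof}
Let $0<s<1$ and $x\ne0$.
Each $W_a$ is concave and vanishes at zero, so $W(sx)\ge sW(x)$.
Thus $W^-(sx)\le sW^-(x)$ and $W^+(sx)\ge sW^+(x)$.
Using the policy that is optimal for $x$, Jensen's inequality gives $g_T^{sx}\le(g_T^x)^s$, whence $\kappa(sx)\ge s\kappa(x)$.
Strict convexity gives $\alpha(sx)<s\alpha(x)$.
We conclude that $H(sx)<sH(x)$.

If $\theta<\theta^*$, each point of $X_\theta$ has the form $sx$ with $s<1$ and $c\cdot x<\theta^*$.
So $H<0$ on $X_\theta$, and by compactness the demand has a positive margin.
Theorem \ref{thm:main} gives $\prob\{\tau_B\le t\}\le NCte^{-\theta B}$.
Hence $\expect\,\tau_B$ is at least a constant times $e^{\theta B}$, and both exponents are at least $\theta$.

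If $\theta$ is slightly larger than $\theta^*$, then (\ref{eq:min}) still holds, and some $x$ has $c\cdot x\le\theta$ and $H(x)>0$.
Lemma \ref{lem:converse} bounds both exponents by $\theta$.
\end{IEEEproof}

Small targets recover throughput optimality, now for coupled and controlled traffic states.

\begin{corollary}
\label{cor:throughput}
Let $m=0$ and $\delta>0$.
Suppose that, for some bounded arrivals with rates $\lambda_a+\delta$, some controller achieves $\expect\,Q(t)/t\to0$ from every initial traffic state.
Then the actual demand has a positive margin in $\Lambda(\theta)$ for all sufficiently small $\theta>0$, so Theorem \ref{thm:main} applies.
\end{corollary}

\begin{IEEEproof}
In the system with the larger rates, flow conservation gives an $n$ such that
\[
\expect\hat D_b(n)-\sum_aP_{ab}\expect\hat D_a(n)\ge n(\lambda_b+\delta/2)
\]
for every $b$ and every initial traffic state.
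The signals of that system form a randomized policy for the traffic state chain.
For $x\in X_\theta$ we have $W^+\cdot\hat\xi\ge W\cdot\hat D$ and $W(x)=(I-P)x+O(\theta^2)$.
Since $\hat D(n)$ is bounded,
\[
\log g_n^x(z)\le\log\expect\,e^{-W\cdot\hat D(n)}\le-n\sum_b(\lambda_b+\delta/2)x_b+O(\theta^2).
\]
As $\kappa\ge\kappa_n$ and $\alpha(x)=\lambda\cdot x+O(\theta^2)$, we obtain $H(x)\le-\delta\theta/(2\max_ac_a)+O(\theta^2)$.
\end{IEEEproof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Examples}
\label{sec:example}

Suppose first that the traffic states are i.i.d.\ in time and independent across junctions, and that $\xi_a=\xi_a(z_i,S_i)$ for each link $a$ ending at junction $i$.
Then no dynamic program is needed.
With $x$ the pressure vector of the district it serves, junction $i$ solves
\[
\mathit{PR}_i(x,z_i)\triangleq\max_{S_i\in\splitplans_i}\sum_{a\text{ ending at }i}W_a^+(x)\,\xi_a(z_i,S_i)
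\]
in each slot.
The function that determines the optimal exponent is explicit:
\[
H(x)=\sum_a\log\expect\,e^{x_aA_a}+m\cdot W^-(x)+\sum_i\log\expect\,e^{-\mathit{PR}_i(x,z_i)} .
\]
Each junction thus maximizes a pressure relief of the kind used in \cite{W14}.
To first order in $x$, the weight (\ref{eq:W}) is the usual $x_a-\sum_bP_{ab}x_b$ of \cite{Var13}.

Suppose next that the split plans are fixed and only the cut-offs are controlled.
Then districts are unnecessary, and each link need only consult the links it feeds.

\begin{proposition}
\label{prop:fixed}
Let every $\splitplans_i$ have one element, and suppose $H<0$ on $X_\theta$.
At the start of each frame, set $h_a=m_a$ if $\pi_a\le\sum_bP_{ab}\pi_b$, and $h_a=\infty$ otherwise.
For large enough $T$, and then small enough $\beta$, the bound (\ref{eq:moment}) holds with a constant that may depend on the network.
\end{proposition}

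\begin{IEEEproof}
Choose a margin $\epsilon$ and a frame length satisfying (\ref{eq:T}).
Define
\[
\phi(s)=\int_0^s\log(e^r-1)\,dr,\qquad
V(q)=\max_{x\in X_\theta}\Big\{x\cdot q-\frac1\beta\sum_ac_a\phi(x_a)\Big\}.
\]
We have $\phi''\ge1$ and $\phi'(0+)=-\infty$.
So the maximizer $x$ is unique and positive, and strong concavity gives
\[
V(q+\Delta)\le V(q)+x\cdot\Delta+\beta\|\Delta\|_2^2/2 .
\]
At $q=Q$, the Lagrange condition reads $e^{x_a}-1=s\pi_a$, with a single $s>0$ for all links.
Consequently $W_a(x)$ has the sign of $\pi_a-\sum_bP_{ab}\pi_b$, whatever the value of $s$.
The local rule therefore uses the correct cut-offs for $x$.
As in Lemma \ref{lem:basic}, $\expect\{e^{x\cdot\bar\Delta}\mid\F\}\le e^{-3\epsilon\theta T/4}$.

Take $\beta$ so small that $\beta NM^2T^2/2\le\epsilon\theta T/4$.
Since $x_a\le s\pi_a\le e^\theta\pi_a/\max_b\pi_b$, we have $MT\sum_{a\text{ short}}x_a\le\epsilon\theta T/4$ outside a finite set of queue vectors.
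Outside that set, each frame multiplies $e^V$ by at most $e^{-\epsilon\theta T/4}$ in expectation.
Hence $\expect\,e^{V(Q(t))}$ is bounded.
Finally, $V(Q)\ge\theta\max_aQ_a/c_a$ minus a constant.
\end{IEEEproof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Comparison Results}
\label{sec:comp}

In this section $c_a=1$ and $m_a=0$ for all links.

\subsection{Ordinary Backpressure}

No choice of pressure function is enough if plans are ranked by their mean discharge.
Take one link with Bernoulli$(1/2)$ arrivals and two plans.
The first always discharges one vehicle.
The second discharges three vehicles or none, with equal probability.
The first plan never causes spillback.
Ranking by the mean selects the second, which causes spillback within $B+2$ slots with probability at least $4^{-B-2}$.

A large gap appears even with deterministic discharge.
By \emph{backpressure with power $\nu\ge1$} we mean a rule that serves a link with no conflicting movements whenever $Q_a^\nu>\sum_bP_{ab}Q_b^\nu$.

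\begin{proposition}
\label{prop:gap}
For every $\nu\ge1$ and every integer $k\ge1$, there is a network with deterministic discharge on which backpressure with power $\nu$ has spillback exponent at most $3$, while the controller of Section \ref{sec:contr} achieves every exponent below $k$.
\end{proposition}

\begin{IEEEproof}
Take a bottleneck link $o$, whose vehicles leave the network, and $n$ feeder roads of $k$ links each.
There are no conflicts, and $\xi_a=1$ for all $a$.
The first link of each feeder has Bernoulli$(1/2)$ arrivals, and there are no other arrivals.
A vehicle traverses its feeder, then enters $o$ with probability $1/n$ and leaves otherwise.
Choose $n$ such that $\delta=n^{-1/\nu}\le1/(7k)$.

Under backpressure, the $j$th link from the end of a feeder holds at most $\delta B+j$ vehicles up to time $\tau_B$.
This follows by induction on time: above $\delta B+j-1$ the link is served, and it receives at most one vehicle per slot.
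Set $x_o=2$, and set $x_a=\log(1+(e^2-1)/n)\le7/n$ on the feeders.
Then $W_o=2$ and all other weights vanish, so
\[
H(x)=n\log\Big(1+\frac{e^2-1}{2n}\Big)-2>0 .
\]
Up to time $\tau_B$ we have $x\cdot Q\le2(B+n)+7k(\delta B+k)\le3B+O(1)$.
Inequality (\ref{eq:growth}) and the argument after it show that spillback occurs within $O(B)$ slots with probability at least a constant times $e^{-3B}$.

Now let $0<\theta<k$ and $x\in X_\theta$.
Denote the pressures along feeder $i$ by $x_{i1},\ldots,x_{ik}$.
Put $x_{i,k+1}=\log(1+(e^{x_o}-1)/n)$ and $y_i=\min_{j\le k+1}x_{ij}$.
With $\psi(s)=\log((1+e^s)/2)$,
\[
H(x)=\sum_i\Big(\psi(x_{i1})-\sum_{j\le k}(x_{ij}-x_{i,j+1})^+\Big)-x_o .
\]
The inner sum is at least $x_{i1}-y_i$, and $\psi$ is increasing and 1-Lipschitz with $\psi(0)=0$.
Hence
\[
H(x)\le\sum_i\psi(y_i)-x_o\le\min\Big\{\frac\theta k,\frac{e^{x_o}-1}{2}\Big\}-x_o .
\]
This is negative for $x_o>0$, by the second term when $x_o\le1$ and by the first when $x_o\ge1$.
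If $x_o=0$, the inner sum is at least $\max_jx_{ij}$, and $H(x)<0$ because $\psi(s)<s$ for $s>0$.
By compactness the demand has a positive margin, and Theorem \ref{thm:main} applies.
\end{IEEEproof}

\subsection{Controllers with a Smaller Information Radius}

\begin{proposition}
\label{prop:radius}
Let $0<\theta\le1$, and let $r\in\naturals$ and $\epsilon>0$ satisfy $r+1<1/(8\epsilon)$.
There is a network with i.i.d.\ traffic states and $M=1$, together with a demand of margin $\epsilon$ in $\Lambda(\theta)$, that has the following property.
If each junction sees current traffic states only within distance $r$, the expected total queue grows linearly.
This holds even if the junctions share randomness and the entire past.
\end{proposition}

\begin{IEEEproof}
Place junctions $0,\ldots,n$ at unit spacing on a line, with $n=2r+2$.
Plans are bits, and traffic states are independent fair bits.
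Each junction $i\ge1$ has one link, whose vehicles leave after crossing.
Its discharge capacity is one if $S_{i-1}+S_i=z_i$ modulo two, and zero otherwise.
Arrivals are Bernoulli$(1-2\epsilon)$.
All $n$ equations can be satisfied together, so $\kappa(x)=\sum_ax_a$.
On $X_\theta$ we get
\[
H(x)=\sum_a\log\big(1-2\epsilon(1-e^{-x_a})\big)\le-\epsilon\theta .
\]
If all the equations hold, then $S_0+S_n=\sum_{i=1}^nz_i$ modulo two.
With radius $r$, neither end junction sees $z_{r+1}$, so this event has probability $1/2$.
The mean total discharge is therefore at most $n-1/2$, which is less than the total arrival rate $n(1-2\epsilon)$.
\end{IEEEproof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion}
\label{sec:discussion}

The region $\Lambda(\theta)$ plays the role for finite roads that the stability region plays for unlimited queues.
Three features of the resulting controller stand out.
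\begin{enumerate}
\item Use of storage:
the quantity $c\cdot x$ adds up the contributions of all links on which a bottleneck can store its queue.
On the networks of Proposition \ref{prop:gap}, ordinary backpressure would need roads at least $k/3$ times as long to match the optimal exponent.
\item Independence of demand:
arrivals enter $H$ only through $\alpha$, and the controller never uses $\alpha$.
It does need the nearby turning probabilities and traffic state dynamics.
\item Scalability:
for a fixed margin and recoverable states, each district solves a problem of bounded size.
For coupled states this size can be exponential in the number of junctions involved.
\end{enumerate}

The results also have limits.
They concern the first spillback and are sharp only to exponential order.
The constants have not been optimized, and we report no simulations.
The margin is measured per link, as in \cite{W14}, so it shrinks when trips become long.

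Condition (\ref{eq:min}) cannot simply be dropped from Lemma \ref{lem:converse}.
Take two links in series with Bernoulli arrivals at the first only, $\xi_1=m_1=2$, $\xi_2=1$ and $m_2=0$.
Neither queue need ever exceed one, although $H(0,s)=s>0$ for $s>0$.
Theorem \ref{thm:main} holds without this condition.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions and Future Work}
\label{sec:conclusions}

We considered signal control on roads of finite capacity, with random turning and traffic states that respond to neighboring states and signals.
Under the assumptions of Theorem \ref{thm:exponent}, we found the optimal spillback exponent for an arbitrary network and showed that a risk-sensitive backpressure controller approaches it.
For a fixed margin and recoverable states, its information radius and its guarantee for each link do not depend on the size of the network.

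Open questions include the optimal exponent when minimum greens violate (\ref{eq:min}), the case of discharge rates that fall as queues grow, and the passage from first spillback to gridlock.

\begin{thebibliography}{99}

\bibitem{TE92}
L.~Tassiulas and A.~Ephremides, ``Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks,'' \emph{IEEE Trans. Autom. Control}, vol.~37, no.~12, 1992.

\bibitem{W14}
T.~Wongpiromsarn, T.~Uthaicharoenpong, E.~Frazzoli, Y.~Wang, and D.~Wang, ``Throughput optimal distributed traffic signal control,'' arXiv:1407.1164, 2014.

\bibitem{Var13}
P.~Varaiya, ``Max pressure control of a network of signalized intersections,'' \emph{Transp. Res. Part C}, vol.~36, 2013.

\bibitem{Review26}
A.~Al~Asif, C.~Tan, V.~V. Gayah, and H.~Liu, ``A review of max-pressure traffic signal control algorithms: State of the art and research opportunities,'' arXiv:2611.04029, 2026.

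\bibitem{Gre15}
J.~Gregoire, X.~Qian, E.~Frazzoli, A.~de~La~Fortelle, and T.~Wongpiromsarn, ``Capacity-aware backpressure traffic signal control,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~2, no.~2, 2015.

\bibitem{Xiao14}
N.~Xiao, E.~Frazzoli, Y.~Li, Y.~Wang, and D.~Wang, ``Pressure releasing policy in traffic signal control with finite queue capacities,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2014.

\bibitem{CLM12}
G.~D. Celik, L.~B. Le, and E.~Modiano, ``Dynamic server allocation over time-varying channels with switchover delay,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~9, 2012.

\bibitem{Sto08}
A.~L. Stolyar, ``Large deviations of queues sharing a randomly time-varying server,'' \emph{Queueing Systems}, vol.~59, 2008.

\bibitem{VL13}
V.~J. Venkataramanan and X.~Lin, ``On the queue-overflow probability of wireless systems: A new approach combining large deviations with Lyapunov functions,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~10, 2013.

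\bibitem{GCS12}
A.~Gopalan, C.~Caramanis, and S.~Shakkottai, ``Low-delay wireless scheduling with partial channel-state information,'' in \emph{Proc. IEEE INFOCOM}, 2012.

\bibitem{ADS03}
R.~Atar, P.~Dupuis, and A.~Shwartz, ``An escape-time criterion for queueing networks: Asymptotic risk-sensitive control via differential games,'' \emph{Math. Oper. Res.}, vol.~28, no.~4, 2003.

\bibitem{ADS04}
R.~Atar, P.~Dupuis, and A.~Shwartz, ``Explicit solution for a network control problem in the large deviation regime,'' \emph{Queueing Systems}, vol.~46, 2004.

\bibitem{Qu20}
G.~Qu, Y.~Lin, A.~Wierman, and N.~Li, ``Scalable multi-agent reinforcement learning for networked systems with average reward,'' in \emph{Advances in Neural Information Processing Systems}, 2020.

\bibitem{Bla56}
D.~Blackwell, ``An analog of the minimax theorem for vector payoffs,'' \emph{Pacific J. Math.}, vol.~6, no.~1, 1956.

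\bibitem{Chang94}
C.-S. Chang, ``Stability, queue length, and delay of deterministic and stochastic queueing networks,'' \emph{IEEE Trans. Autom. Control}, vol.~39, no.~5, 1994.

\bibitem{HM72}
R.~A. Howard and J.~E. Matheson, ``Risk-sensitive Markov decision processes,'' \emph{Management Science}, vol.~18, no.~7, 1972.

\bibitem{AL94}
B.~Awerbuch and T.~Leighton, ``Improved approximation algorithms for the multi-commodity flow problem and local competitive routing in dynamic networks,'' in \emph{Proc. ACM Symp. Theory of Computing}, 1994.

\bibitem{Bak94}
B.~S. Baker, ``Approximation algorithms for NP-complete problems on planar graphs,'' \emph{J. ACM}, vol.~41, no.~1, 1994.

\bibitem{JS07}
K.~Jung and D.~Shah, ``Low delay scheduling in wireless network,'' in \emph{Proc. IEEE Int. Symp. Information Theory}, 2007.

\end{thebibliography}
\end{document}
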